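\documentclass[10pt,prd,aps,eqsecnum,nofootinbib,notitlepage]{revtex4-2}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\un}[2]{|#1\rangle\!\langle #2|}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Weak random three-body noise makes bounded-degree Lindbladians\\ learnable from any single fixed time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the generator of an open many-body system be recovered from its evolution over a single time that is not short? In the worst case it cannot, because different local Lindbladians can generate the same channel. We prove that weak random noise removes this obstruction. Let $\cL_0$ be any Lindbladian on $n$ qubits with at most three-body terms, bounded degree and strength of order one. On every triple of qubits, add an independent random Lindbladian of inverse-polynomial strength $\delta\le n^{-2-\Omega(1)}$, drawn from a bounded nondegenerate law with zero in its support. Call the result $\cL$. With high probability, for every constant time $t>0$, however large, $t\cL$ is recovered to accuracy $\varepsilon$ from $e^{t\cL}$ using $\mathrm{poly}(n,1/\varepsilon)$ product-state experiments and classical time. The learner knows neither $\cL_0$, nor its interaction graph, nor $t$. The degree of the polynomial depends on the constants of the model, including the bound on $t$, and is not computed. The main step is an inverse-polynomial commutator gap: a three-body generator that nearly commutes with $e^{t\cL}$ is nearly a multiple of $\cL$. We obtain it by showing that the random couplings encode arbitrarily fast clocks in the few-body correlations of the channel.
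\end{abstract}

\maketitle

\section{Introduction}

An experiment on an open quantum system observes a channel $e^{t\cL}$, whereas the couplings and noise rates are the coefficients of the generator $\cL$. Passing from one to the other means taking a logarithm, which has many branches. Even deciding whether a given channel has a Lindbladian logarithm is NP-hard~\cite{CEW}.

Many-body learning algorithms avoid this difficulty by keeping the evolution short. Following work on Hamiltonians~\cite{HKT} and on single-qubit dissipation~\cite{Franca}, there are now efficient algorithms for sparse and for local Lindbladians~\cite{Ivashkov,Arad,Mobus,LTW,Song}. Some of them need only one evolution time, and that time can be independent of the system size~\cite{LTW,Song}. It must, however, be small compared with the inverse local interaction strength, so that $e^{t\cL}$ is locally close to $\id+t\cL$.

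For closed systems one can go beyond short times by using energy conservation. Li, Zou and Hsieh~\cite{LZH} proposed to find the Hamiltonian as the conserved local observable. Cedillo Vayson de Pradenne, Cotler and Huang~\cite{CCH} proved that this recovers random local Hamiltonians, up to scale and sign, in polynomial time from one random and arbitrarily long evolution time. Their proof of a commutator gap writes $\|[e^{-iHt},A]\|_2^2$ as a sum of nonnegative terms in the energy eigenbasis. A general Lindbladian is not normal, and no such formula is available. To our knowledge, no efficient algorithm was known for strongly interacting open systems observed at one time outside the short-time window.

Cheng and Bao~\cite{CB} asked whether the dissipation in a large system can be reconstructed from single-time statistics. They introduced ensembles $\cL_{\rm ref}+\sum_{j=1}^M\theta_jG_j$ of weak random perturbations of a reference generator. From concentration of measure they derived lower bounds of the form $\exp(\Omega(M\tau^2))$ on the number of statistical queries of tolerance $\tau$. These bounds are silent at the inverse-polynomial tolerances that polynomially many experiments provide. We show that at such tolerances a perturbation of this kind can have the opposite effect: it makes an unidentifiable reference efficiently learnable. Our contributions are the following.

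\begin{itemize}
\item[1.] \textbf{Single-time learning.} Every bounded-degree three-body reference of strength of order one, perturbed by weak nondegenerate random noise on all triples of qubits, is learnable in polynomial time from its channel at any one constant time (Theorem~\ref{thm:learn}). This is a smoothed guarantee in the sense of Spielman and Teng~\cite{ST}. The reference may be Hamiltonian, non-unital, integrable or exactly periodic.
\item[2.] \textbf{A commutator gap for open systems.} In the same ensemble, the multiples of $\cL$ are the only three-body generators that commute with $e^{t\cL}$, with an inverse-polynomial gap that is visible in Pauli strings of constant weight (Theorem~\ref{thm:gap}).
\item[3.] \textbf{Clocks from weak couplings.} In place of a spectral decomposition, we build linear functionals of the channel that act as a fast control pulse at the start of the evolution.
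\end{itemize}

Section~\ref{sec:summary} states the results and Sec.~\ref{sec:discussion} discusses their limits. Section~\ref{sec:prelim} collects standard tools. Sections~\ref{sec:tree}--\ref{sec:gap} prove the commutator gap, and Sec.~\ref{sec:alg} derives the algorithm.

\section{Summary of results}\label{sec:summary}

\subsection{The random Lindbladian ensemble}

We work in the Heisenberg picture on $n$ qubits, with $\ip AB=2^{-n}\operatorname{Tr}(A^\dagger B)$. Operators carry the operator norm and maps carry the completely bounded norm. For one-qubit Pauli matrices $\sigma,\tau$, including the identity $I$, let $\un\sigma\tau_x$ be the map on qubit $x$ that sends $\tau$ to $\sigma$ and the other three Pauli matrices to zero.

\begin{definition}[Three-body generators]\label{def:space}
Let $\mathsf V$ be the real span of the maps
\[
G_a=\bigotimes_{x\in S_a}\un{\sigma_x}{\tau_x}_x,\qquad 1\le|S_a|\le3,
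\]
where $(\sigma_x,\tau_x)\ne(I,I)$ for every $x\in S_a$ and $\tau_x\neq I$ for some $x\in S_a$. We write $\cX=\sum_a\cX_aG_a$ and $\|\cX\|_{\max}=\max_a|\cX_a|$.
\end{definition}

The $G_a$ are a basis for the sums of Hermiticity-preserving maps that act on at most three qubits and annihilate the identity. Thus $\mathsf V$ contains every three-body Lindbladian, and its dimension is $M=\Theta(n^3)$.

\begin{definition}[Smoothed ensemble]\label{def:ensemble}
Fix a constant $K\ge4$ and a probability law $\nu$ on three-qubit Lindbladians. Assume that the support of $\nu$ is bounded and contains $0$, and that the vector $\theta$ of coefficients with $|S_a|=3$ has nonsingular covariance under $\nu$. Let
\begin{equation}
\cL=\cL_0+\cV,\qquad \cV=\delta\sum_{|S|=3}\mathcal D_S,\qquad n^{-K}\le\delta\le n^{-2-1/K}.
\end{equation}
The $\mathcal D_S$ are independent samples from $\nu$, one for each triple $S$ of qubits. The reference $\cL_0$ is any fixed sum of Lindbladians of norm at most $K$, each acting on at most three qubits, with each qubit in at most $K$ terms. To fix the unit of time we require $\|\cL_0\|_{\max}\ge1/K$.
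\end{definition}

For example, $\nu$ may give independent rates, uniform on $[0,1]$, to a finite family of Lindbladians spanning the three-qubit generators. For $\delta=\Theta(1/M)$ this is an instance of the product-measure ensemble of Ref.~\cite{CB}, with $\cL_{\rm ref}=\cL_0+\mathbb E\cV$.

\subsection{Setup}

The learner knows $K$ and $\nu$. It has access to one channel $E=e^{t\cL}$, for an unknown $t\in[1/K,K]$. An \emph{experiment} prepares a product of Pauli eigenstates, applies the channel once and measures each qubit in a Pauli basis. For Pauli strings $P,Q$ we call $\ip Q{EP}$ an \emph{entry} of $E$. Its \emph{weight} is the larger of the weights $|P|,|Q|$. Any entry can be estimated to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ experiments, since for $Q\ne I$ the states $(I\pm Q)/2^n$ are mixtures of product Pauli eigenstates.

\subsection{Identifiability and efficient learning}

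\begin{theorem}[Learning from a single time]\label{thm:learn}
For each $K$ and $\nu$ as in Definition~\ref{def:ensemble} there are constants $C,n_0$ and an algorithm with the following property. For $n\ge n_0$ and any allowed $\cL_0$ and $\delta$, with probability at least $1-e^{-n^{1/4}}$ over $\cV$, the following holds for all $t\in[1/K,K]$ and $\varepsilon\in(0,1)$. Using at most $(n/\varepsilon)^C$ experiments on $e^{t\cL}$ and classical operations, the algorithm outputs $\cX\in\mathsf V$ such that $\|\cX-t\cL\|_{\max}\le\varepsilon$ with probability at least $0.99$.
\end{theorem}

Replacing $\varepsilon$ by $\varepsilon/M$ gives the same guarantee in diamond norm. As in Refs.~\cite{LZH,CCH}, the algorithm finds the direction of the generator as the null vector of a linear system. The difficulty lies in the conditioning of that system.

\begin{theorem}[Commutator gap]\label{thm:gap}
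For each $K$ and $\nu$ as in Definition~\ref{def:ensemble} there are constants $N,n_0$ with the following property. For $n\ge n_0$ and any allowed $\cL_0$ and $\delta$, with probability at least $1-e^{-n^{1/4}}$ over $\cV$,
\begin{equation}\label{eq:gap}
\min_{c\in\mathbb R}\|\cX-c\cL\|_{\max}\le n^{N}\max_{|P|,|Q|\le N}\bigl|\ip Q{[\cX,e^{t\cL}]P}\bigr|
\qquad\text{for all }\cX\in\mathsf V,\ t\in[1/K,K].
\end{equation}
\end{theorem}

In particular, $t\cL$ is the only logarithm of the channel in $\mathsf V$. Polynomially many statistical queries of inverse-polynomial tolerance also suffice to find it (Corollary~\ref{cor:sq}).

\begin{remark}[The perturbation is necessary]
The references $\cL_0^\pm=\pm i[\sum_xZ_xZ_{x+1},\,\cdot\,]$ both generate the identity channel at $t=\pi$. After adding $\cV$, the two channels differ by at most $2t\|\cV\|=O(\delta n^3)$. Telling them apart therefore takes $\Omega(1/(\delta n^3))$ uses of the channel, so a cost polynomial in $1/\delta$ cannot be avoided.
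\end{remark}

\paragraph*{Technical tools: clocks made of weak couplings.}
Polarize two distant qubits $y,y'$. Through the random term on $\{v,y,y'\}$ they drive the qubit $v$, with strength of order $\delta$. By weighting many pairs according to their couplings, we can select a drive that depolarizes $v$. Correlators with $k$ such pairs give the $k$th Taylor coefficient in the strength of this drive. A linear combination of them therefore describes depolarization at any constant rate $z$, at a cost polynomial in $1/\delta$.

A qubit depolarized at rate $z$ loses its initial polarization within time $1/z$. It is a fast clock. Coupling two clocks to a target qubit applies a chosen map $A$ at time almost zero. Two clocks are used because a single term of $\cX$ can spoil one of them. Testing $[\cX,E]=0$ with this pulse shows that $\cX-c\cL$ nearly commutes with every such $A$, and so nearly vanishes. The weights depend on the unknown $\cV$, but they occur only in the proof.

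\section{Discussion and outlook}\label{sec:discussion}

Within the ensemble of Definition~\ref{def:ensemble}, the end of the short-time window is not a barrier to polynomial-time learning. There are no exceptional times in $[1/K,K]$, even if the reference has exact recurrences. The result is consistent with the lower bounds of Ref.~\cite{CB}, because our tolerances lie far below $M^{-1/2}$. It does show that a physically unclonable function drawn from this ensemble can be modelled in polynomial time by anyone with sample access to its channel.

The theorem has three limitations. First, the exponent comes from a compactness argument and should be expected to be very large. We do not propose the algorithm as a practical one. Second, $t$ is bounded by a constant on which the exponent depends. Our result therefore does not contain that of Ref.~\cite{CCH} for Hamiltonians at unbounded random times. Third, the perturbation acts on all triples and includes dissipation. Three-body terms are used twice: to make the depolarizing rate a square, and to couple two clocks to a target at once. Whether two-body or geometrically local perturbations suffice remains open. This includes the one-dimensional ensembles of Ref.~\cite{CB}.

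\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions and locality}

Join two qubits if some term of $\cL_0$ acts on both. Let $d$ be the graph distance, possibly infinite, and let $B_r(x)$ be the ball of radius $r$ about $x$. Then $|B_r(x)|\le\Delta^r$ with $\Delta=2K+1$. We write
\[
\Lambda_s=e^{s\cL_0},\qquad \Pi_x=\id-\un II_x .
\]
The map $-\Pi_x$ is the depolarizing Lindbladian on $x$. Constants $C,c$ may change from line to line. They never depend on $n,\cL_0,\delta$ or $t$.

We use three elementary properties of the basis.
\begin{itemize}
\item[(B1)] $G_a$ and its adjoint send each Pauli string to a Pauli string or to zero. Also $\|G_a\|=1$ and $\|G_aO\|\le\max_{x\in S_a}\|\Pi_xO\|$.
\item[(B2)] $\ip Q{G_aP}=0$ unless $S_a\subseteq\operatorname{supp}P\cup\operatorname{supp}Q$. Every nonempty tensor factor $B$ of $G_a$ satisfies $\ip I{BI}=0$.
\item[(B3)] By inclusion--exclusion over the sites with $\sigma_x=\tau_x$, the coefficient $\cX_a$ is a signed sum of at most eight entries of $\cX$ supported in $S_a$. If $G_a$ is diagonal, so are these entries.
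\end{itemize}

The next lemma is a form of the dissipative Lieb--Robinson bound~\cite{Poulin,BK}.

\begin{lemma}[Locality, uniformly in the damping]\label{lem:LR}
Let $O$ evolve under $\cL_0-\sum_x\gamma_x(s)\Pi_x$ with continuous rates $\gamma_x\ge0$, and put $a_x=\|\Pi_xO\|$. In the sense of upper derivatives,
\begin{equation}\label{eq:LR}
\dot a_x\le-\gamma_xa_x+C\sum_{y\in B_1(x)}a_y .
\end{equation}
For every $\lambda>0$ and nonempty set $Y$, the norm $\|O\|_{Y,\lambda}=\|O\|+\sum_xe^{\lambda d(x,Y)}\|\Pi_xO\|$ grows in time $s$ by at most a factor $e^{C_\lambda s}$, whatever the rates. A map $B$ supported in $Y$ multiplies this norm by at most $3|Y|\,\|B\|$.
\end{lemma}

\begin{proof}
The terms that do not act on $x$ commute with $\Pi_x$ and generate contractions. The damping at $x$ multiplies $\Pi_xO$ by $-\gamma_x$. A term of $\cL_0$ on a set $S\ni x$ annihilates operators that are trivial on $S$, so its value on $O$ has norm at most $K\sum_{y\in S}a_y$. This gives~\eqref{eq:LR}, and Gr\"onwall's inequality gives the growth bound. The last claim holds because $B$ commutes with $\Pi_x$ for $x\notin Y$.
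\end{proof}

\subsection{Analytic continuation in time}

We use Barvinok's continuation method~\cite{Barvinok}, which Wild and Alhambra applied to quantum dynamics~\cite{WA}.

\begin{lemma}[Continuation and approximate inversion]\label{lem:cont}
(a) Let a vector-valued function $\Phi$ be holomorphic and bounded by $1$ on the $r$-neighbourhood of $[s-\tau,s]$, where $0\le\tau\le T$. For each $J$ there are explicit real numbers $c_j$, depending only on $r,T,\tau,J$, such that $|c_j|\le T^j$ and
\[
\Bigl\|\Phi(s-\tau)-\sum_{j\le J}c_j\Phi^{(j)}(s)/j!\Bigr\|\le C_{r,T}\,e^{-J/C_{r,T}} .
\]
(b) Let $P$ be a Pauli string supported in $B_r(x)$, and let $\lambda,\varepsilon>0$. There is a combination $O$ of Pauli strings in a ball about $x$ with $\|\Lambda_tO-P\|_{\{x\},\lambda}\le\varepsilon$. Its radius and coefficients are bounded in terms of $K,r,\lambda,\varepsilon$.
\end{lemma}

\begin{proof}
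(a) For $0<b<1$ let $\varphi(z)=\log(1-bz)/\log(1-b)$. It has nonnegative Taylor coefficients, $\varphi(0)=0$ and $\varphi(1)=1$. It maps the disc $|z|\le(1+b)/2b$ into the $3/|\log(1-b)|$-neighbourhood of $[0,1]$. Take $b$ close to $1$, expand $\Phi(s-\tau\varphi(z))$ to order $J$ at $z=0$, and evaluate at $z=1$. Cauchy's estimate bounds the error.

(b) The operator $\cL_0^jP$ is a combination of Pauli strings in $B_{r+j}(x)$, of weight at most $|P|+2j$, whose coefficients have absolute sum at most $C^jj!$. By Lemma~\ref{lem:LR}, $\Phi(s)=\Lambda_sP$ satisfies $\|\Phi^{(j)}(s)\|_{\{x\},\lambda}\le C^{j+1}j!$ on $[0,K]$. It is therefore bounded on a fixed neighbourhood of that segment. Apply (a) with $s=\tau=t$, and take $O=\sum_{j\le J}c_j\cL_0^jP/j!$.
\end{proof}

\subsection{Moments and cumulants}

A \emph{probe} is a pair $(Q,O)$ of operators. Different probes have disjoint supports. An \emph{insertion} is a map $B$ together with a time in $[0,t]$. Consider a collection of probes and insertions $(B_i,s_i)$ with $s_1\le\dots\le s_j$. Its \emph{moment} is
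\[
\mathfrak m=\ip{Q}{\Lambda_{s_1}B_1\Lambda_{s_2-s_1}\cdots B_j\Lambda_{t-s_j}O},
\]
where $Q$ and $O$ are the products over the probes in the collection. Empty products equal $I$. The \emph{cumulant} of the collection is the usual sum over set partitions,
\[
\kappa=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\mathfrak m(b).
\]

\begin{lemma}[Clustering and the tree formula]\label{lem:cum}
Consider a bounded number of probes and insertions, with bounded norms and support sizes.

(a) If they split into two nonempty groups at distance at least $g$, then $|\kappa|\le C_\lambda e^{-\lambda g}$ for every $\lambda$. The same constants work for the damped evolutions of Lemma~\ref{lem:LR}.

(b) Suppose that they are supported in balls of bounded radius whose mutual distances tend to infinity. Suppose that each probe lies in one ball, that each insertion is a tensor product over the balls it meets, and that the incidence graph between insertions and balls is a tree. Then $\kappa=\prod_c\kappa_c+o(1)$. Here the \emph{local cumulant} $\kappa_c$ is the cumulant of the probe and the tensor factors in the ball $c$.
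\end{lemma}

\begin{proof}
Let $Y$ be the union of all supports, and delete the terms of $\cL_0$ farther than $g/3$ from $Y$. By Duhamel's formula and Lemma~\ref{lem:LR}, a moment with $j$ insertions changes by at most $C^{j+1}e^{-\lambda g}$, where $C$ depends on $\lambda$ and $|Y|$. For large $g$ the new moments factorize over the two groups, so their cumulant vanishes. This proves (a).

In (b), the same deletion makes each moment a product over balls, up to $o(1)$. For such products the Leonov--Shiryaev formula~\cite{LS}, which is a purely combinatorial identity, reads as follows. Partition the items present in each ball, in such a way that the blocks together connect the whole collection. Then $\kappa$ is the sum, over these choices, of the product of the cumulants of all blocks. In a tree, splitting any ball into two blocks disconnects the collection. Only one choice remains.
\end{proof}

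\section{Tree expansion of the commutator}\label{sec:tree}

\subsection{A weighted norm}

Terms of $\cX$ that join distant qubits have to be resolved on a finer scale than local terms. Put
\[
\zeta=\sqrt\delta,\qquad \eta=n\zeta\le n^{-1/2K},\qquad R=\tfrac12\log_\Delta n,\qquad \omega(r)=\max\{\Delta^{-Kr},\zeta\}.
\]
A ball of radius $R$ has at most $\sqrt n$ sites, and $\omega(r)=\zeta$ for $r\ge R$. For a set $S$ of one, two or three sites, define respectively
\[
w(S)=1,\qquad w(S)=\omega(d_{\max}),\qquad w(S)=\omega(d_{\min})\,\omega(d_{\max}),
\]
where $d_{\min}$ and $d_{\max}$ are the least and greatest distances between distinct sites of $S$. The third formula gives the other two if sites are listed with repetitions. Hence moving a site by a distance $r$ changes $w$ by a factor $e^{O(r)}$. For $1\le|Y|\le2$,
\begin{equation}\label{eq:w}
\zeta\,w(Y)\le w(Y\cup\{y\})\le w(Y)\,\omega(d(y,Y)),\qquad
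\sum_{y:\,d(y,Y)\ge r}\omega(d(y,Y))\le C2^{-r}+\eta .
\end{equation}
Define $\|\cX\|_*=\max_a|\cX_a|/w(S_a)$. Since $S_a$ lies in at most $n^{3-|S_a|}$ triples,
\begin{equation}\label{eq:V}
|\cV_a|\le C\delta n^{3-|S_a|}=C\zeta^{|S_a|-1}\eta^{3-|S_a|}.
\end{equation}

We prove Theorem~\ref{thm:gap} by contradiction. Lemma~\ref{lem:avg} below defines an event $\Omega_n$ of the required probability, which does not depend on $\cX$ or $t$. Suppose that no $N,n_0$ make~\eqref{eq:gap} true on $\Omega_n$. Then there is a sequence of counterexamples, with $\cV\in\Omega_n$, along which $n$ and $N$ tend to infinity. Choose $a_*$ with $|(\cL_0)_{a_*}|\ge1/K$. By~\eqref{eq:V}, $\cL_{a_*}\neq0$. Subtracting a multiple of $\cL$ from $\cX$ and rescaling, we may assume
\begin{equation}\label{eq:bad}
\cX_{a_*}=0,\qquad\|\cX\|_*=1,\qquad \max_{|P|,|Q|\le N}|\ip Q{[\cX,E]P}|=o(n^{-N})\quad\text{for each fixed }N.
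\end{equation}
Until the end of Sec.~\ref{sec:gap}, limits in $n$ are taken along this sequence or its subsequences. We will show that $\|\cX\|_*\to0$. Note that~\eqref{eq:w} gives $\sum_{a:\,x\in S_a}|\cX_a|\le C$ for every site $x$.

\subsection{Reduction to trees}

Take $p\in\{1,2,3\}$ \emph{targets} $x_1,\dots,x_p$ whose mutual distances tend to infinity. Take also a fixed number $m\ge0$ of \emph{auxiliary sites}, at distance at least $R$ from each other and from the targets. We call these $p+m$ sites \emph{centres}. At each centre place a probe of bounded norm and radius. The relevant scale is
\[
W=\zeta^m\,w(\{x_1,\dots,x_p\}).
\]

Consider one \emph{$\cX$-link} $G_a$ together with a set of \emph{$\cV$-links} $G_{a_1},\dots,G_{a_j}$. A link \emph{meets} a centre if it has a site within distance $\rho$ of it. The links form a \emph{$\rho$-tree} if all their sites lie within distance $\rho$ of the centres, each $\cV$-link meets three centres, and the incidence graph between the links and all the centres is a tree. The \emph{value} of the tree is
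\begin{equation}\label{eq:value}
\cX_a\cV_{a_1}\cdots\cV_{a_j}\int_{[0,t]^j}\Bigl(\prod_c\kappa_c^{(0)}-\prod_c\kappa_c^{(t)}\Bigr)\,ds_1\cdots ds_j .
\end{equation}
Here $G_{a_i}$ is inserted at time $s_i$, the superscript is the time at which $G_a$ is inserted, and the products run over the centres.

\begin{lemma}[The trees sum to zero]\label{lem:tree}
Assume~\eqref{eq:bad}. Uniformly in the positions of the auxiliary sites,
\[
\lim_{\rho\to\infty}\limsup_{n\to\infty}\ W^{-1}\Bigl|\sum_{\rho\text{-trees}}\mathrm{value}\Bigr|=0 .
\]
The sum of the absolute values is at most $(C+o(1))W$, with $C$ independent of $\rho$. This remains true if $\cX_a$ is replaced by $w(S_a)$ and $\cV_{a_i}$ by the bound~\eqref{eq:V}.
\end{lemma}

\begin{proof}
Form the cumulant of the probes with $e^{u\cX}Ee^{-u\cX}$ in place of $\Lambda_t$, and let $D$ be its derivative at $u=0$. Each term of $D$ contains a bounded-weight entry of $[\cX,E]$. Since $W\ge\zeta^{m+2}$, Eq.~\eqref{eq:bad} gives $D=o(W)$. We show that the trees account for $D$.

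\emph{Step 1: Expansion in $\cV$.} Cumulants are the coefficients of the logarithm of the moment generating function. The Dyson series therefore gives the formal expansion
\begin{equation}\label{eq:dyson}
D=\sum_j\frac1{j!}\sum_{a,a_1,\dots,a_j}\cX_a\cV_{a_1}\cdots\cV_{a_j}\int_{[0,t]^j}\bigl(\kappa^{(0)}-\kappa^{(t)}\bigr)\,ds,
\end{equation}
where $\kappa$ is the cumulant of all probes and links.

To truncate it, consider the term of order $j$, or the remainder of order $j$, in the Dyson series of a moment. In the remainder the leftmost propagator is the contraction $e^{s\cL}$. Read each word of links from right to left. If a $\cV$-link lies farther than $R/K$ from all earlier supports, then by (B1) and Lemma~\ref{lem:LR} the word is smaller than any power of $n$. In the other words, the sum of $|\cV_{a_i}|$ over the choices of each link is at most $C_j\eta^2\Delta^{R/K}\le C_jn^{-1/2K}$. Including the sum over $a$, the total is $O(n^{3-j/2K})$. So we may stop~\eqref{eq:dyson} at a fixed order, with error $o(W)$.

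\emph{Step 2: Clusters.} In a given term, call the centres and the sites of the links \emph{points}. Let $g$ be the least integer for which the points become connected when we join those in a common link and those at distance at most $g$. By Lemma~\ref{lem:cum}(a), $|\kappa|\le C_\lambda e^{-\lambda g}$ for every $\lambda$. For any fixed $c>0$, the terms with $g>cR$ therefore contribute $o(W)$.

For the other terms, group the points into \emph{clusters} by joining only those at distance at most $g$. If $c$ is small, an auxiliary site shares its cluster with no other centre. Represent each cluster by one point, which is a centre if it contains one. Given the representatives, the remaining points have $e^{O(g)}$ possible positions. Moving them to their representatives changes $w(S_a)$ by a factor $e^{O(g)}$.

\emph{Step 3: Counting.} Suppose that $m'$ clusters contain centres, and let $T$ be the set of representatives of those that intersect $S_a$. Suppose that $b$ further clusters contain neither a centre nor a site of $S_a$. These have at most $n^b$ positions. By~\eqref{eq:w}, summing $w(S_a)$ over the positions of the centre-free clusters that intersect $S_a$ gives $e^{O(g)}w(T)$, where we set $w(\emptyset)=n$.

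Contract all clusters that intersect $S_a$ to one vertex. The $\cV$-links must connect the resulting $m'-|T|+b+1$ vertices, so
\[
\sum_i(|S_{a_i}|-1)=m'-|T|+b+e\qquad\text{for some }e\ge0 .
\]
By~\eqref{eq:V}, these terms have total size at most
\[
C_\lambda\exp(-\lambda g+O(g))\;w(T)\,\zeta^{m'-|T|}\;\eta^{\,b+\sum_i(3-|S_{a_i}|)}\,\zeta^{e}.
\]
By the first part of~\eqref{eq:w}, $w(T)\zeta^{m'-|T|}\le\exp(O(g))W$, with an extra factor $\eta$ if $T=\emptyset$. For large $\lambda$ the sum over $g$ is thus $O(W)$, and its tail is uniformly small.

Now fix $g$ and let $n\to\infty$. The centres lie in different clusters. Since $\eta,\zeta\to0$, only terms with $T\ne\emptyset$, $b=e=0$ and all $|S_{a_i}|=3$ survive. Among these, the terms in which $S_a$ extends farther than $r$ from $T$ contribute $O(2^{-r/2}+\eta)W$, by~\eqref{eq:w}. The rest are $\rho$-trees once $\rho\ge r+O(g)$. Lemma~\ref{lem:cum}(b) turns their cumulants into the products in~\eqref{eq:value}.
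\end{proof}

\section{Fast clocks from weak random couplings}\label{sec:clock}

\subsection{Selecting a tree by averaging}

Fix the targets and their probes, and write $x=x_1$. Fix a \emph{pulse} $A=\un\sigma\tau_x$ with $\tau\ne I$. Fix also a nonempty set $Y$ of at most three sites, which must contain the targets if $p\ge2$.

For $k,k'\ge1$ take $m=2+2k+2k'$ auxiliary sites, each with the probe $(Q,O)=(Z,I)$. Two of them are \emph{hubs} $v,v'$. The others are \emph{leaves}, grouped in pairs, with $k$ pairs assigned to $v$ and $k'$ to $v'$. A hub together with its leaves is a \emph{star}. We want the $\cV$-links to realize the following \emph{designed edges} and maps:
\begin{align*}
\text{the root }(x,v,v'):&\qquad A\otimes\un ZI_v\otimes\un ZI_{v'},\\
\text{a branch }(v,y,y')\text{ for each pair of leaves of }v:&\qquad -\sum_{x'\in B_3(v)}\Pi_{x'}\otimes\un ZI_y\otimes\un ZI_{y'},
\end{align*}
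and likewise for $v'$.

Let $\theta_S$ be the vector of coefficients of $\mathcal D_S$ with $S_a=S$. Its covariance is nonsingular. So for each map $B$ in the span of these $G_a$ there is a bounded affine function $\xi$ of $\theta_S$ with
\begin{equation}\label{eq:xi}
\mathbb E\,\xi=0,\qquad\mathbb E\Bigl[\xi\sum_{a:\,S_a=S}\theta_{S,a}G_a\Bigr]=B .
\end{equation}
Give the root the weight $\xi$ of its designed map. Give each branch the sum of the weights $\xi$ of its summands.

We also decouple the auxiliary sites from pairs of targets. For a site $y$, consider the event that $\|\theta_S\|_\infty\le1/\rho$ for every triple $S$ with two sites within distance $\rho$ of $Y$ and one site in $B_\rho(y)$. Since $0$ lies in the support of $\nu$, its probability is at least some $c_\rho>0$. Let $\chi(y)$ be its indicator divided by its probability.

Let $\Xi$ be the product of the weights of all designed edges and of $\chi(y)$ over all auxiliary sites $y$. Let $\mathcal T_{k,k'}$ be the average of $\Xi\,W^{-1}\sum_{\rho\text{-trees}}\mathrm{value}$ over all positions of the auxiliary sites that are at distance at least $R$ from each other, from the targets and from $Y$. For a given $\cX$-link, call an auxiliary site \emph{frozen} if the link meets it. Call a designed edge frozen if all its auxiliary sites are frozen.

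\begin{lemma}[Averaging]\label{lem:avg}
For large $n$ there is an event $\Omega_n$, independent of $\cX$ and $t$ and of probability at least $1-e^{-n^{1/4}}$, with the following property. On $\Omega_n$, for fixed $k,k'$ and $\rho\ge3$, the average of $\chi$ over sites tends to $1$, and the following operations change $\mathcal T_{k,k'}$ by at most $C_{k,k'}/\rho+o(1)$.
\begin{itemize}
\item[(i)] Discard every tree in which a $\cV$-link meets two targets and an auxiliary site.
\item[(ii)] Keep only the trees in which every unfrozen designed edge carries a $\cV$-link. Replace the sum over that link, together with the weight of the edge, by $\delta$ times the designed map.
\item[(iii)] Replace $\chi$ by $1$ at the unfrozen sites, and average these sites independently and uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the $\cX$-link $G_a$ and the positions of the frozen sites. All $\rho$-trees with this $\cX$-link have the same number $j$ of $\cV$-links. Sum the values of those that remain after (i), omitting the factor $\cX_a\delta^j$, and multiply by $\Xi$. The result is a bounded function of the $\theta_S$ with $S$ within distance $\rho$ of the centres and of $Y$.

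Average this function over the unfrozen sites. Condition on all $\theta_S$ with $S$ within distance $\rho$ of $Y$, the targets and the frozen sites. Any other relevant triple lies near $i\ge1$ unfrozen sites. There are $O(n^i)$ such triples, and each affects a fraction $O(n^{-i})$ of the positions. The squared bounded differences thus sum to $O(1/n)$. By McDiarmid's inequality~\cite{McD}, the average is within $n^{-1/4}$ of its conditional expectation, except with probability $2e^{-c\sqrt n}$. The same holds for the average of $\chi$.

There are polynomially many choices of $a$, $A$, $Y$, the targets, the frozen sites, Pauli probes of bounded radius, and $t$ on a grid of mesh $1/n$. Linearity in the probes and Lipschitz continuity in $t$ cover the other cases. Let $\Omega_n$ be the event that all these estimates hold whenever $k,k',\rho$ and the probe radius are at most $b_n$. If $b_n\to\infty$ slowly enough, a union bound gives the stated probability, with room to spare.

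Wherever $\Xi\ne0$, a link as in (i) has coefficient at most $\delta/\rho$. By the last part of Lemma~\ref{lem:tree}, and since $\chi\geq0$ has average $1+o(1)$, operation (i) costs $C_{k,k'}/\rho+o(1)$. Now take the conditional expectation of the remaining trees. Each unfrozen $\chi(y)$ has mean $1$ and is independent of all other factors. The weight of an unfrozen designed edge has mean zero, so it annihilates the tree unless a $\cV$-link sits on the same triple. In that case~\eqref{eq:xi} applies. This gives (ii). Finally, the distance constraints exclude only a fraction $O(n^{-1/2})$ of the positions, which gives (iii).
\end{proof}

For use in Sec.~\ref{sec:alg}, we also include in $\Omega_n$ the event that the coefficient of $\un ZZ^{\otimes3}$ in $\cL$ has modulus at least $c\delta$ on some triple. This fails with probability $e^{-\Omega(n^3)}$, because $\cL_0$ occupies only $O(n)$ triples.

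\subsection{The clock signal}

Consider an unfrozen leaf $y$ whose branch acts at time $s$. Its local cumulant is $\ip{Z_y}{\Lambda_sZ_y}$. After averaging, the two leaves of a branch give the factor
\[
F(s)=\Bigl(\frac1n\sum_y\ip{Z_y}{\Lambda_sZ_y}\Bigr)^2 .
\]
This factor is nonnegative at all times, so it is a valid damping rate. Moreover $F(0)=1$ and $|F'|\le C$. Define the damped propagator at a hub by
\[
\partial_sU_{\gamma,v}(s)=U_{\gamma,v}(s)\Bigl(\cL_0-\gamma F(s)\sum_{x'\in B_3(v)}\Pi_{x'}\Bigr),\qquad U_{\gamma,v}(0)=\id .
\]
For a large parameter $z$ put
\[
u(s)=\frac1n\sum_v\ip{Z_v}{(U_{z,v}(s)-U_{2z,v}(s))Z_v},\qquad h(s)=12z\,u(s)^2,\qquad q(s)=e^{-zs/4}+z^{-4}.
\]

\begin{lemma}[The clock is fast]\label{lem:clock}
For $\gamma\in\{z,2z\}$, $s\in[0,t]$ and every operator $O$,
\begin{equation}\label{eq:clock}
|\ip{Z_v}{U_{\gamma,v}(s)O}|\le Cq(s)\|O\| .
\end{equation}
As $z\to\infty$, uniformly in $n$, we have $\int_0^th\,ds\to1$ and $\int_0^ts\,h\,ds=O(1/z)$.
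\end{lemma}

\begin{proof}
Let $\|O\|=1$, and choose a constant $s_0>0$ with $F\ge1/2$ on $[0,s_0]$. The last part of the propagator to act on $O$ is the interval $[0,\min(s,s_0)]$, and the earlier part is a contraction. Let $r$ be the time elapsed within this last part, and put $b_j(r)=\max_{y\in B_j(v)}a_y$. Then $b_4\le2$, and for $j\le3$ Eq.~\eqref{eq:LR} gives
\[
b_j(r)\le2e^{-\gamma r/2}+C\int_0^re^{-\gamma(r-r')/2}\,b_{j+1}(r')\,dr' .
\]
By downward induction, $b_j(r)\le C(e^{-\gamma r/4}+\gamma^{j-4})$. The left side of~\eqref{eq:clock} is at most the final value of $b_0$, which proves the bound.

Next, $\psi(s)=\ip{Z_v}{U_{\gamma,v}(s)Z_v}$ satisfies $\psi'=-\gamma F\psi+O(1)$. Hence $\psi(s)=\exp(-\gamma\int_0^sF)+O(s)$, and $u(r/z)\to e^{-r}-e^{-2r}$. The claims about $h$ follow from~\eqref{eq:clock} and $\int_0^\infty(e^{-r}-e^{-2r})^2dr=1/12$.
\end{proof}

\subsection{Summing over the number of leaves}

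From now on $\mathcal T_{k,k'}$ denotes the expression obtained after the operations of Lemma~\ref{lem:avg}. Define
\[
\mathcal T=12z\sum_{k,k'\ge1}c_kc_{k'}\mathcal T_{k,k'},\qquad c_k=\frac{z^k-(2z)^k}{k!}.
\]
Write $a\approx b$ if $\limsup_{z\to\infty}\limsup_{\rho\to\infty}\limsup_{n\to\infty}|a-b|=0$. In the rest of this section and in Sec.~\ref{sec:gap}, constants are independent of $\rho$ and $z$. We write $s$ for the time of the root. We write $\ell$ for the distance from a centre to the tensor factor $B$ of the $\cX$-link at that centre.

A bound $e^{-\lambda\ell}$, with $\lambda$ arbitrary, at each centre met by the $\cX$-link allows us to sum over that link. Indeed, suppose that the link meets the set $T$ of centres, and that its factors lie at distances at most $\ell$ from them. By~\eqref{eq:w}, the sum of $w(S_a)$ over all such links is at most $e^{O(\ell+1)}w(T)$.

\begin{lemma}[Contribution of a star]\label{lem:star}
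Under~\eqref{eq:bad} we have $\mathcal T\approx0$. After summation over its number of branches, a star contributes the following factor to a tree, apart from the weights $\chi$ of its frozen sites.
\begin{itemize}
\item[(a)] If the $\cX$-link does not meet the star, the factor is $u(s)$.
\item[(b)] If the link meets exactly one centre of the star and the root is unfrozen, it is $O\bigl((1+zs)e^{-\lambda\ell}\bigr)$.
\item[(c)] If the link replaces a branch, it is $O(z)$, with a decay $e^{-\lambda\ell}$ at each of the three centres.
\item[(d)] If the link meets both hubs, it is $O(z^{-2}e^{-\lambda\ell})$.
\end{itemize}
\end{lemma}

\begin{proof}
These are all the cases. Unfrozen designed edges carry $\cV$-links, so any other way of meeting two centres of a star would close a cycle.

Consider the local cumulant at a hub. A block of a partition has zero moment unless it contains the root or a factor of the $\cX$-link, because $\Pi_{x'}I=0$ and $\ip ZI=0$. So only partitions with at most two blocks contribute. With $k$ branches there are at most $2^{k+1}+1$ of them. By the moment estimate in the proof of Lemma~\ref{lem:cum}, the cumulant is at most $C^{k+1}$, with an additional factor $e^{-\lambda\ell}$ if the $\cX$-link is present. Thus $|\mathcal T_{k,k'}|\le C^{k+k'}$ for all $k,k'$ once $n$ is large in terms of $\rho$. Lemmas~\ref{lem:tree} and~\ref{lem:avg} give $\lim_\rho\limsup_n|\mathcal T_{k,k'}|=0$ for each $k,k'$. Dominated convergence now gives $\mathcal T\approx0$.

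Integrate the times of the branches against $F$, and sum over $k$ with coefficients $\gamma^k/k!$. In each block this is the Dyson series of the damped evolution. The result is the cumulant of the remaining items at the hub, computed with the damped evolution. The coefficients $c_k$ take the difference between $\gamma=z$ and $\gamma=2z$, in which the term $k=0$ cancels.

In case (a) the damped cumulant is $\ip{Z_v}{U_{\gamma,v}(s)Z_v}$, and averaging over $v$ gives $u(s)$.

In case (b), if the link meets the hub, Lemma~\ref{lem:cum}(a) gives the bound $Ce^{-\lambda\ell}$. If it meets a leaf, one branch is marked. The $k$ choices of that branch give a factor $\gamma$, and the other branches sum as before. The marked branch acts before time $s$, since otherwise a projection $\Pi_{x'}$ is applied to $I$. Its time integral therefore gives the bound $C\gamma s\,e^{-\lambda\ell}$.

In case (c) the choice of the replaced branch again gives a factor $\gamma$, and Lemma~\ref{lem:cum}(a) applies at its three centres.

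In case (d) there is no root link. If $B$ acts at time $0$, the damped cumulant is $\ip{Z_v}{BI}$. This does not depend on $\gamma$, so it cancels. If $B$ acts at time $t$, the cumulant is $\ip{Z_v}{U_{\gamma,v}(t)BI}$. It is $O(z^{-4})$ by~\eqref{eq:clock} and $O(e^{-2\lambda\ell})$ by Lemma~\ref{lem:cum}(a). Take the geometric mean.
\end{proof}

By (d), the trees in which the $\cX$-link meets both hubs contribute $O(z^{-3})$ to $\mathcal T$. We omit them from now on.

Next collect the trees in which the $\cX$-link lies entirely within one star, either at a single centre or in place of a branch. The factors at the targets do not involve this link. So we may sum over it and average over the frozen sites. Together with the prefactor $12z$, the two stars then give a function $\tilde h(s)$ in place of $h(s)$. This function depends on $\cX$ and $Y$ but, up to $o(1)$, not on the targets, their probes or $A$. One star contributes $u(s)$ and the other $O(z)$, so $|\tilde h|\le Cz^2q$. Put
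\[
\alpha=\int_0^t\tilde h\,ds,\qquad\beta=\int_0^ts\,\tilde h\,ds .
\]
Then $|\beta|\le C$. For every twice differentiable function $g$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\int_0^t\tilde h(s)g(s)\,ds=\alpha g(0)+\beta g'(0)+O\bigl(\|g''\|_\infty/z\bigr).
\end{equation}
In words, a disturbance of the clocks only rescales the pulse and shifts its time.

\section{Commutator gap for the smoothed ensemble}\label{sec:gap}

\subsection{Terms of bounded diameter}

\begin{lemma}[Local terms vanish]\label{lem:local}
Assume~\eqref{eq:bad}. Then $\alpha\approx0$ and $\beta\approx0$ for every choice of $Y$. For each fixed $r$, the coefficients $\cX_a$ with $\operatorname{diam}S_a\le r$ tend to zero uniformly.
\end{lemma}

\begin{proof}
\emph{Step 1: The pulse relation.} Take $p=1$, with any sequence of targets $x$ and probes $(Q,O)$. The $\cX$-link either meets the target alone or lies within a star. Both $A$ and $G_a$ annihilate $I$, so the local cumulants at the target equal the moments. Hence $\mathcal T\approx0$ reads
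\[
\int_0^th(s)\,\ip Q{[\cX,\Lambda_sA\Lambda_{t-s}]O}\,ds+\int_0^t\tilde h(s)\,\ip Q{\Lambda_sA\Lambda_{t-s}O}\,ds\approx0 .
\]
Here we have restored the terms of $\cX$ that leave $B_\rho(x)$, which is allowed by (B1), Lemma~\ref{lem:LR} and~\eqref{eq:w}. A derivative in $s$ replaces $A$ by the local map $[\cL_0,A]$. So both inner products have bounded first and second derivatives.

By Lemma~\ref{lem:clock}, the first integral is $\approx\ip Q{[\cX,A]\Lambda_tO}+\ip Q{A[\cX,\Lambda_t]O}$. The last term tends to zero, by Lemma~\ref{lem:tree} with $m=0$ and the single probe $(A^\dagger Q,O)$. Applying~\eqref{eq:taylor} to the second integral, we obtain
\begin{equation}\label{eq:pulse}
\bigl\langle Q,\bigl([\cX+\beta\cL_0,A]+\alpha A\bigr)\Lambda_tO\bigr\rangle\approx0 .
\end{equation}

\emph{Step 2: Removing $\Lambda_t$.} Let $P,Q$ be Pauli strings in $B_r(x)$. By Lemma~\ref{lem:cont}(b), choose $O$ with $\|\Lambda_tO-P\|\le\varepsilon$. The commutator in~\eqref{eq:pulse} has norm at most $C$, independently of $O$. So replacing $\Lambda_tO$ by $P$ costs at most $\varepsilon(C+|\alpha|)$. For $A=\un ZZ_x$ and $P=Q=Z_x$, the entry of the commutator vanishes and that of $A$ equals $1$. Since $\varepsilon$ is arbitrary, $\alpha\approx0$. It follows that $\ip Q{[\cX+\beta\cL_0,A]P}\approx0$ for all such $P,Q$ and all twelve pulses $A$.

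\emph{Step 3: The coefficients.} By (B2), these entries involve only the terms supported in $B_r(x)$, a set of bounded size. A one-qubit map that commutes with all twelve pulses is a multiple of $\id$. The map $\id$ is not in the span of the $\un\sigma\tau$ with $(\sigma,\tau)\ne(I,I)$. Therefore the entries determine linearly the coefficients with $x\in S_a\subseteq B_r(x)$, and
\[
\cX_a+\beta(\cL_0)_a\approx0
\]
for each of them. The number $\beta$ does not depend on $x$. Taking $a=a_*$ gives $\beta\approx0$. Hence $\cX_a\approx0$ for every sequence of terms of diameter at most $r$. As $\cX_a$ does not depend on $\rho$ or $z$, it tends to zero.
\end{proof}

\subsection{Terms that join distant qubits}

\begin{lemma}[Long-range terms vanish]\label{lem:far}
Assume~\eqref{eq:bad}. If $\operatorname{diam}S_a\to\infty$, then $\cX_a/w(S_a)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of probes.} Put $Y=S_a$. Pass to a subsequence along which each distance within $Y$ is either bounded or tends to infinity. Then $Y$ splits into $p\in\{2,3\}$ groups of bounded diameter that move apart. One group is a single site $x=x_1$. Choose a target $x_i$ in each other group. Then $w(\{x_1,\dots,x_p\})$ and $w(Y)$ agree up to a constant factor. Write
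\[
G_a=\un\sigma\tau_x\otimes\bigotimes_{i\ge2}\un{Q_i}{P_i},
\]
where $Q_i,P_i$ are Pauli strings on the $i$th group. Choose a Pauli matrix $P_1\notin\{I,\sigma\}$ on $x$.

For a large fixed $\lambda$, use Lemma~\ref{lem:cont}(b) to choose $O_i$ with $\|\Lambda_tO_i-P_i\|_{\{x_i\},\lambda}\le\varepsilon$ for $i\ge2$. Afterwards choose $O_1$ in the same way with accuracy $\varepsilon_1\le\varepsilon$. At $x_i$, for $i\geq2$, use the probe $(Q_i,O_i)$. At $x$ use
\[
\text{the probe }(Q_1,O_1)=(\sigma_x,O_1)\quad\text{and the pulse }A=\un\tau{P_1}.
\]
If $\sigma=\tau$, subtract from $\mathcal T$ the same expression for the probe $(I,O_1)$ and the pulse $\un I{P_1}$. Write $\sum^\pm$ for this combination of one or two tests. Then $\sum^\pm\mathcal T\approx0$, and
\begin{equation}\label{eq:kill}
\textstyle\sum^\pm A^\dagger Q_1=0,\qquad|\ip{Q_1}{\Lambda_tO_1}|\le\varepsilon_1\quad\text{in each test}.
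\end{equation}

The designed edges connect $x$ to all auxiliary sites. One further link must attach $x_2,\dots,x_p$. If it is the $\cX$-link, it attaches them either to $x$ or to an auxiliary site. Otherwise $p=3$, and by Lemma~\ref{lem:avg}(i) it is a $\cV$-link on the three targets. We treat these cases in turn.

\emph{Step 2: The $\cX$-link joins the targets at time $0$.} Let this link be $G_b=\bigotimes_iB_i$. Since $\ip I{B_iI}=0$ and $AI=0$, the local cumulants equal the moments. By Lemma~\ref{lem:clock}, these trees contribute
\[
\approx\ \frac1{w(\{x_1,\dots,x_p\})}\,{\sum}^{\pm}\sum_b\cX_b\,\ip{Q_1}{B_1A\Lambda_tO_1}\prod_{i\ge2}\ip{Q_i}{B_i\Lambda_tO_i}.
\]
Suppose that $B_i$ acts on a site $y$ outside the support of $Q_i$. Then $\ip{Q_i}{B_iO'}$ vanishes unless the factor at $y$ is $\un I{\tau'}$ with $\tau'\ne I$. So $|\ip{Q_i}{B_iO'}|\le\|\Pi_yO'\|$ for every $O'$. The weighted norm therefore controls the sum over $b$, and we may replace each $\Lambda_tO_i$ by $P_i$ at total cost $C\varepsilon$. Here $C$ does not depend on the $O_i$.

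After this replacement, the second test gives $\ip I{B_1I}=0$. The first gives $\ip{\sigma_x}{B_1\tau_x}$, which selects $B_1=\un\sigma\tau_x$. If the other groups are single sites, the sum over $b$ equals $\cX_a$. If one group has two sites, it equals $\cX_a$ plus at most two coefficients supported on $x$ and one site of that group.

\emph{Step 3: The $\cX$-link joins the targets at time $t$.} Now the local cumulant at $x$ is
\[
\bigl\langle Q_1,\Lambda_sA\Lambda_{t-s}\bigl(B_1-\ip I{\Lambda_tB_1I}\bigr)O_1\bigr\rangle-\ip{Q_1}{\Lambda_tO_1}\,\ip I{\Lambda_sA\Lambda_{t-s}B_1I}.
\]
The last inner product is the cumulant of $A$ and $B_1$. So by Lemma~\ref{lem:cum}(a), each of the two terms decays as $e^{-\lambda\ell}$. By~\eqref{eq:kill}, the first term vanishes at $s=0$ after applying $\sum^\pm$. It is then $O(\min\{s,e^{-\lambda\ell}\})$, and its contribution, integrated against $h$, is $\approx0$. The second term contributes at most $C'\varepsilon_1$, where $C'$ depends on $O_2,\dots,O_p$ but not on $O_1$.

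\emph{Step 4: The $\cX$-link joins $x_2,\dots,x_p$ to an auxiliary site.} By~\eqref{eq:w}, these centres have weight $\zeta\,w(\{x_2,\dots,x_p\})\le w(\{x_1,\dots,x_p\})$. The factor at $x$ is $\sum^\pm\ip{Q_1}{\Lambda_sA\Lambda_{t-s}O_1}$, which is $O(s)$ by~\eqref{eq:kill}. All other factors are the same in both tests. By Lemma~\ref{lem:star}(a,b), these trees contribute at most
\[
C\int_0^tz(1+zs)\,q(s)\,s\,ds=O(1/z).
\]

\emph{Step 5: A $\cV$-link joins the three targets.} Its coefficient is at most $C\zeta^2\le Cw(Y)$. If the $\cX$-link meets one target alone, the contribution is $o(1)$ for fixed $\rho$ and $z$, by Lemma~\ref{lem:local}. Otherwise the $\cX$-link lies within a star, and the contribution is $\int\tilde h\,g\,ds$. Here $g(s)$ is the product of the three local cumulants at the targets, integrated over the time $s'$ of the $\cV$-link and summed over that link with coefficients $\cV_b/w(Y)$.

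A derivative of $g$ replaces an insertion by its commutator with $\cL_0$. It also produces a boundary term at $s'=s$, in which $A$ and a factor of the link are replaced by their commutator. These are again local insertions, so Lemma~\ref{lem:cum}(a) bounds $g$, $g'$ and $g''$. By~\eqref{eq:taylor} the contribution is $O(|\alpha|+|\beta|+1/z)$. This is $\approx0$ by Lemma~\ref{lem:local}.

\emph{Step 6: Conclusion.} Let $\varepsilon_1\to0$ and then $\varepsilon\to0$. The sum found in Step 2, divided by $w(Y)$, tends to zero. This proves the lemma when all groups are single sites, and in particular for all two-site supports. The extra coefficients in Step 2 have two-site supports of weight comparable to $w(Y)$, so the remaining case follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Along the sequence~\eqref{eq:bad}, choose $a$ with $|\cX_a|=w(S_a)$. On a subsequence, the diameter of $S_a$ is either bounded or tends to infinity. The first case contradicts Lemma~\ref{lem:local}, and the second contradicts Lemma~\ref{lem:far}.
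\end{proof}

\section{Learning the generator from experiments and statistical queries}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By~\eqref{eq:V}, $1/2K\le\|\cL\|_{\max}\le C$ for large $n$. Put $\tL=\cL/\|\cL\|_{\max}$ and $\tau_*=t\|\cL\|_{\max}$, so that $t\cL=\tau_*\tL$. We find $\tL$ first and $\tau_*$ second.

The coefficients of $\tL$ at any one site have bounded absolute sum. So, for $P$ of bounded weight, the Pauli coefficients of $\tL^jP$ have absolute sum at most $C^jj!$. Hence $e^{s\tL}P$ is bounded on a fixed complex neighbourhood of $[0,\infty)$. Choose a constant $s_1>0$ with two properties for all $P,Q$ of weight at most three. First, this neighbourhood has radius at least $2s_1$. Second, the derivative of $\ip Q{e^{s\tL}P}$ stays within $1/32$ of $\ip Q{\tL P}$ for $|s|\le s_1$.

Apply Theorem~\ref{thm:gap} with a constant $K'\ge K$ so large that $\|\cL\|_{\max}/K'\le s_1$. The hypotheses for $K$ imply those for $K'$. We work on the event $\Omega_n$ of its proof, and let $N$ be the resulting constant.

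\emph{Step 1: The direction.} Form the matrix with elements $\ip Q{[G_a,E]P}$, whose rows are indexed by $|P|,|Q|\le N$ and whose columns are indexed by $a$. It has polynomial size. By (B1), each element is a difference of at most two entries of $E$ of weight at most $N+3$. The coefficient vector of $\cL$ lies in its kernel. By~\eqref{eq:gap}, the next singular value is at least $n^{-N}/\sqrt M$. Estimating the entries to accuracy $\varepsilon'n^{-C}$ and taking the least singular vector therefore gives $\pm\tL$ to any accuracy $\varepsilon'$.

The diagonal entries $\ip P{\cL P}$ of a Lindbladian are nonpositive, because $e^{s\cL}$ is a contraction. By (B3) and the event added after Lemma~\ref{lem:avg}, some diagonal entry of weight at most three has modulus at least $c\delta/8$. For small inverse-polynomial $\varepsilon'$, the largest such entry fixes the sign.

\emph{Step 2: Running the channel backwards.} Let $H(\tau)=Ee^{-\tau\tL}=e^{(\tau_*-\tau)\tL}$. We claim that an entry of $H(\tau)$ can be estimated to accuracy $\varepsilon'$ at cost $\mathrm{poly}(n,1/\varepsilon')$. This holds for weight at most $N+3$ when $0\le\tau\le\tau_*$, and for weight at most three when $0\le\tau\le\tau_*+s_1$. Indeed, Lemma~\ref{lem:cont}(a) gives
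\[
\ip Q{H(\tau)P}=\sum_{j\le J}\frac{c_j}{j!}\ip Q{E\,\tL^jP}+O(\varepsilon'),\qquad J=O(\log(n/\varepsilon')),
\]
and the $c_j$ do not depend on $\tau_*$. It suffices to approximate each $\tL^jP/j!$ by polynomially many Pauli strings, with total coefficient error $C^{-J}$ for a sufficiently large constant $C$.

Run Step 1 with accuracy a large enough power of $\varepsilon'/n$. Replacing $\tL$ by its estimate then causes an acceptable error. Call an estimated coefficient \emph{small} if it is at most $Cn^{1-1/K-|S_a|}$. By~\eqref{eq:V}, all other coefficients are supported inside terms of $\cL_0$. The small ones have absolute sum $O(n^{-1/K})$ at each site.

In the expansion of $\tL^jP/j!$, the words with more than $b$ small factors have total size at most $C^jn^{-b/K}$. So we may drop them for some $b=O(1+J/\log n)$. Every remaining Pauli string is supported in a union of $O(b+N)$ connected sets, of total size $O(J+N)$, in the graph of $\cL_0$. There are $n^{O(b+N)}e^{O(J)}=\mathrm{poly}(n,1/\varepsilon')$ such strings. We compute their coefficients by repeated multiplication, keeping track of the number of small factors. This does not require knowledge of the graph. Measuring the corresponding entries of $E$ proves the claim.

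\emph{Step 3: Locating the initial time.} Suppose that $0\le\tau\le\tau_*-s_1$. Then $H(\tau)=e^{s\cL}$ for some $s\in[1/K',K']$. Choose any index $a$ other than one at which $|\tL_a|=1$. Then $\|G_a-c\cL\|_{\max}\ge1/2$ for all $c$. Apply~\eqref{eq:gap} at time $s$ to $\cX=G_a$. Since $[G_a,H]=[G_a,H-\id]$, some entry of $H(\tau)-\id$ of weight at most $N+3$ has modulus at least $n^{-N}/4$.

On the other hand, these entries are Lipschitz on $[0,\tau_*]$ and vanish at $\tau_*$. Increase $\tau$ from zero in steps of $n^{-N-1}$, estimating all of them to accuracy $n^{-N}/100$. Stop when all estimates are below $n^{-N}/8$ in modulus. The stopping point $\tau_1$ lies in $(\tau_*-s_1,\tau_*]$.

\emph{Step 4: Refinement.} By (B3) and Step 1, we can find $P,Q$ of weight at most three with $|\ip Q{\tL P}|\ge1/10$. On $[\tau_1,\tau_1+s_1]$, the function $\ip Q{(H(\tau)-\id)P}$ has slope at least $1/16$ in modulus, and it vanishes at $\tau_*$. Estimate it to accuracy $\varepsilon/C$ on a grid of mesh $\varepsilon/C$, and take the point of least modulus. This determines $\tau_*$, and hence $t\cL=\tau_*\tL$, to the required accuracy.

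The algorithm estimates polynomially many entries, each to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, polynomially many experiments make all estimates correct with probability at least $0.99$.
\end{proof}

We end with the two access models of Ref.~\cite{CB}. A process statistical query (QPStat)~\cite{WD} returns $\operatorname{Tr}[\varrho\,E(O)]$ within a given tolerance, for a chosen state $\varrho$ and an observable with $\|O\|\le1$. A distribution-level statistical query (SQ) returns, within the tolerance, the mean of a $[-1,1]$-valued function of the outcome, for one fixed input state and one fixed measurement.

\begin{corollary}[Unique logarithm and statistical-query learning]\label{cor:sq}
Under the assumptions of Theorem~\ref{thm:learn}, and on the same event, the following hold for every $t\in[1/K,K]$.
\begin{itemize}
\item[(i)] The only $\cX\in\mathsf V$ with $e^{\cX}=e^{t\cL}$ is $\cX=t\cL$.
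\item[(ii)] The generator $t\cL$ can be learned to accuracy $\varepsilon$ in polynomial time from $\mathrm{poly}(n,1/\varepsilon)$ QPStat queries of tolerance $1/\mathrm{poly}(n,1/\varepsilon)$.
\item[(iii)] The same is true for SQ queries, if the fixed input is maximally entangled with $n$ idle ancillas and every qubit is measured in a uniformly random Pauli basis.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Such an $\cX$ commutes with $E$, so $\cX=c\cL$ by Theorem~\ref{thm:gap}. The diagonal entries of $\cL$ are nonpositive and not all zero, so $\operatorname{Tr}\cL<0$. Comparing determinants gives $c=t$.

(ii) Each entry of $E$ is determined by at most two queries with $O=P$, using $\varrho=(I\pm Q)/2^n$ for $Q\ne I$ and $\varrho=I/2^n$ for $Q=I$.

(iii) Up to sign, $\ip Q{EP}$ is the expectation of $P\otimes Q$ in the Choi state. This equals $3^{|P|+|Q|}$ times the mean of a $[-1,1]$-valued function of the outcome. The algorithm uses only entries of weight $O(\log(n/\varepsilon))$, so this factor is polynomial.
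\end{proof}

\end{document}
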